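# Batch Apportionment and Halfspace Counting in Truly Subquadratic Time for O(log n)-Bit Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divisor methods distribute seats among $n$ parties. For the methods in use, one apportionment takes time $O(n)$, which is optimal. Comparative studies, however, need many apportionments of the same votes.

We show that these are polynomially cheaper when computed together. Suppose that votes and house sizes are integers of size at most $n^c$, and that at least $n^\gamma$ house sizes are given in advance, for constants $c,\gamma>0$. Then the exact proportionality constants can be computed deterministically in time $O(n^{1-\varepsilon})$ per house size, for some $\varepsilon>0$. This holds for every fixed method from a class that contains all commonly used ones.

The main tool is a result on range searching. For $N$ points of the Boolean cube of dimension $c\log N$ and $N$ halfspaces with *arbitrary* integer weights, we count the points in every halfspace in deterministic time $N^{2-1/O(c\log^2c)}$, up to a factor polynomial in the dimension and the bit length. The savings are small, and we make no claim of practicality.

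## 1 Introduction

In proportional apportionment, parties with vote counts $v_1,\dots,v_n$ share a house of $k$ seats. A divisor method awards the seats one at a time, with priorities governed by a divisor sequence. Its outcome is described by one number, the *proportionality constant* $a^*(k)$, from which every party can read off its seats, up to ties. Balinski and Young [BY01] and Pukelsheim [Puk14] give the background.

Cheng and Eppstein [CE14] compute $a^*(k)$ with $O(n)$ arithmetic operations for almost linear divisor sequences. Reitzig and Wild [RW15] obtain the same bound with a much simpler algorithm. Their motivation is simulation: methods are compared by examining large numbers of apportionments.

Linear time is optimal for one apportionment because all votes must be read. When many house sizes are examined for the same votes, that cost arises only once. Does every further house size still cost linear time?

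For small houses it does not, since one can list all seats or select from a sorted matrix [FJ84]. These approaches gain nothing once house sizes reach $n^2$. The remaining obstacle is to evaluate

$$x\mapsto\sum_{i=1}^n\lfloor v_ix\rfloor$$

exactly at many unrelated points. We overcome it for numbers of any polynomial size. All our algorithms are deterministic.

* **Apportionment (Theorem 8).** For polynomially bounded integer votes and house sizes, a batch of at least $n^\gamma$ house sizes takes time $O(n^{1-\varepsilon})$ per house size. This covers all eight methods listed in [CE14, RW15]. For stationary methods, such as D'Hondt and Sainte-Laguë, only the votes need to be bounded, and the method may change from query to query.
* **Range searching (Theorem 5).** Offline halfspace counting for $N$ Boolean points in dimension $O(\log N)$ and $N$ halfspaces takes time $N^{2-\Omega(1)}$, times a polynomial in the bit length of the weights. For small weights, queries can also be answered online (Theorem 10).
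* **A limit (Proposition 9).** A polynomial saving that is independent of the size of the numbers would refute the Orthogonal Vectors conjecture.

The closest work on range searching is the polynomial method of Alman and Williams [AW15] and Alman, Chan and Williams [ACW16]. It finds offline Hamming nearest neighbors in dimension $c\log N$ in truly subquadratic time. Their halfspaces have weights $\pm1$, whereas ours need weights that are exponential in the dimension.

Our starting point is the sandwich of Reitzig and Wild. They enclose each floor between two linear functions, whose sums are determined by the total number of votes. We enclose it between polynomials of higher degree in the *bits* of the votes, whose sums are determined by higher moments. For most small groups of parties, the two sums are so close that only one integer fits between them.

Section 2 fixes notation. We develop the counting algorithm in Section 3 and apply it to apportionment in Section 4. Section 5 compares the results with earlier algorithms. The appendices contain routine proofs, the online result and an index of notation.

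## 2 Batch Apportionment Formalized

We follow the notation of [CE14, RW15]. A divisor sequence $d=(d_j)_{j\ge0}$ is nonnegative, strictly increasing and unbounded. Votes are positive integers. Let $\mathcal A$ be the multiset of all quotients $a_{i,j}=d_j/v_i$, and let

$$r(x)=\bigl|\{(i,j): a_{i,j}\le x\}\bigr|$$

be its *rank function*. The proportionality constant is the $k$th smallest element of $\mathcal A$:

$$a^*(k)=\min\{x: r(x)\ge k\}. \tag{1}$$

Party $i$ receives one seat for every $j$ with $a_{i,j}<a^*(k)$. The remaining seats go to parties that have a quotient equal to $a^*(k)$.

In the *batch problem*, we are given the votes and house sizes $k_1,\dots,k_q$, and we return $a^*(k_1),\dots,a^*(k_q)$. The selection algorithm of [RW15] has the same output for $q=1$. Writing down all seat vectors would of course take time $nq$.

We consider two classes of sequences; Appendix A lists examples.

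* We call $d$ *stationary* if $d_j=j+\beta$ for a rational $\beta\in[0,1]$.
* For an integer $\lambda\ge1$, we call $d$ *$\lambda$-rational* if all $d_j^\lambda$ are rational and $d_j^\lambda=\delta(j)$ for all large $j$, where $\delta$ is a rational function with rational coefficients. In this case we represent $a^*(k)$ by the rational number $a^*(k)^\lambda$.

We use a word RAM with words of logarithmic length and exact arithmetic. The notation $\tilde O$ hides factors polynomial in $\log n$, in the dimension, and in the bit length $L$ of the individual input numbers. Logarithms are binary, and $[\,\cdot\,]$ is the indicator of a condition.

We need two published results.

* **Rectangular matrix multiplication** ([Cop82]; see [ACW16, Lemma 2.1]). Over any field, a $K\times K^{0.172}$ matrix and a $K^{0.172}\times K$ matrix can be multiplied with $O(K^2\log^2K)$ arithmetic operations. By Chinese remaindering, integer matrices of these shapes take time $\tilde O(K^2)$.
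* **Hoeffding's bounds** [Hoe63]. Let $Y$ be a sum of $D$ independent random variables, each with mean zero and confined to an interval of length one. Then $\mathbb E\,e^{tY}\le e^{t^2D/8}$ for all real $t$, and $\Pr[|Y|>t]\le2e^{-2t^2/D}$ for $t>0$.

## 3 Fast Counting by Polynomial Sandwiches

Let $Z$ be a list of $N\ge2$ Boolean points of dimension at most $c\log N$, where $c\ge2$. We prepend a coordinate that is always $1$, and pad with zeros to dimension $D=\lceil c\log N\rceil+1$. Every affine function of a point $z$ is now a linear form $w\cdot z$.

We fix the following parameters.

* $m$ is the largest even integer with $R:=\binom{D+m}{m}\le N^{1/10}$.
* $u$ is the largest even integer with $uD\le(m/72)^2$.
* $G=2^{\lfloor u/10\rfloor}$.

Our polynomials will have degree at most $m$, and hence $R$ coefficients. The factor we save is $G$.

**Lemma 1.** *We have $G^{10}\le2^u\le2^m\le R\le N^{1/10}$. Moreover, $G=\Omega\bigl(N^{\kappa/(c\log^2c)}\bigr)$ for an absolute constant $\kappa>0$.*

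The calculation is in Appendix B.

The *moment vector* of a list $Y$ of points consists of the sums $M_\mu(Y)=\sum_{z\in Y}z^\mu$, for all monomials $z^\mu$ of degree at most $m$. The sum of a polynomial over $Y$ is the inner product of its coefficient vector with this moment vector.

A *sandwich* for $F:Z\to\{0,1\}$ is a pair of polynomials $(\underline P,\overline P)$ of degree at most $m$ such that

$$\underline P(z)\le F(z)\le\overline P(z)\qquad\text{for all }z\in Z.$$

We require rational coefficients whose numerators and common denominator have $\tilde O(1)$ bits. The *gap* at $z$ is $\overline P(z)-\underline P(z)$.

Large gaps do no harm as long as they are rare. We show this by grouping points and multiplying matrices, as is standard in the polynomial method [AWY15, CW16].

**Lemma 2.** *Let $g\le N^{1/10}$ be a positive integer. Suppose we are given $N$ functions $F:Z\to\{0,1\}$, each of which can be evaluated in time $\tilde O(1)$. Suppose each comes with a sandwich whose gap is below $1/g$ at all but $\varphi N$ points. Then all $N$ sums $\sum_{z\in Z}F(z)$ can be computed in time $\tilde O(N^2/g+\varphi gN^2)$.*

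**Proof.** Split $Z$ into $K=\lceil N/g\rceil$ groups of at most $g$ points, and compute their moment vectors in time $\tilde O(NR)$. The sums of all $2N$ polynomials over all groups form the product of a $K\times R$ matrix and an $R\times2N$ matrix. Since $K\ge N^{0.9}$, we have $R\le K^{0.172}$. After clearing denominators in each column, $O(g)$ rectangular multiplications give this product in time $\tilde O(gK^2)=\tilde O(N^2/g)$.

Fix a function $F$ and a group. The sum of $F$ over the group is an integer between the two sums just computed. If these differ by less than $1$, they determine it. Otherwise we evaluate $F$ directly on the group. In the second case the group contains a point with gap at least $1/g$, so that case occurs for at most $\varphi N$ groups per function. ∎

The central step is a sandwich for congruences. It rests on the identity

$$[\,p\mid w\cdot z\,]=\frac1p\sum_{h=0}^{p-1}\cos\Bigl(2\pi\,\frac{h\,w\cdot z}{p}\Bigr). \tag{2}$$

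Each cosine depends on the coefficients $hw_i/p$ only modulo $1$. We may therefore round every coefficient up or down and keep just the rounding error. If we choose the directions well, these errors nearly cancel at most points. The argument of the cosine is then small enough for a Taylor polynomial, however large the original weights were.

The ingredients are classical: rounding by conditional expectations [Rag88], and Taylor expansion of exponential sums, as in nonuniform Fourier transforms [AD96].

**Lemma 3.** *Let $G\ge2$ and let $p\le G^4$ be a positive integer. Given $w\in\mathbb Z^D$ and the moment vector of $Z$, we can compute in time $\tilde O(pR)$ a sandwich for $[\,p\mid w\cdot z\,]$ whose gap is at most $G^{-8}$ at all but $N/G^6$ points.*

**Proof.** The Taylor polynomial of $\cos2\pi y$ of order $m-1$ has error at most $(2\pi y)^m/m!\le(18y/m)^m$, because $m$ is even and $2\pi e<18$. Round its coefficients to dyadic rationals with error at most $N^{-3}/(mD^m)$. The resulting polynomial $T$ satisfies

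$$|\cos2\pi y-T(y)|\le E(y):=(18y/m)^m+N^{-3}\qquad\text{for }|y|\le D. \tag{3}$$

Fix $h$, and let $\theta_i$ be the fractional part of $hw_i/p$. Choose independently

$$\tau_i=\begin{cases}\theta_i-1&\text{with probability }\theta_i,\\ \theta_i&\text{with probability }1-\theta_i.\end{cases} \tag{4}$$

Every outcome satisfies $|\tau\cdot z|\le D$ and $\cos(2\pi\,\tau\cdot z)=\cos(2\pi h\,w\cdot z/p)$ for all $z\in Z$.

Each $\tau_i$ has mean zero. Since $u\ge2$ is even, $(ty)^u/u!\le\cosh(ty)$ for all real $t$ and $y$. Hoeffding's bound with $t^2=4u/D$ gives

$$\mathbb E\,(\tau\cdot z)^u\le\frac{u!}{t^u}\,e^{t^2D/8}\le\Bigl(\frac{euD}{4}\Bigr)^{u/2}\le\Bigl(\frac m{72}\Bigr)^u.$$

We now remove the randomness. Consider

$$\Phi(\tau)=\sum_{z\in Z}(\tau\cdot z)^u=\sum_{|\mu|=u}\binom u\mu M_\mu(Z)\,\tau^\mu.$$

Suppose some coordinates of $\tau$ have been fixed. The conditional expectation of $\Phi$ is obtained by replacing each remaining power $\tau_i^{\mu_i}$ with its expectation. It can thus be computed exactly in time $\tilde O(R)$, *without looking at the points*. Fix the coordinates one by one, never increasing the conditional expectation. This yields a vector $\tau^{(h)}$ with $\Phi(\tau^{(h)})\le N(m/72)^u$. Consequently, at most $2^{-u}N$ points have $|\tau^{(h)}\cdot z|>m/36$.

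Define

$$\underline P(z)=\frac1p\sum_{h=0}^{p-1}(T-E)(\tau^{(h)}\cdot z),\qquad \overline P(z)=\frac1p\sum_{h=0}^{p-1}(T+E)(\tau^{(h)}\cdot z).$$

By (2) and (3), these polynomials enclose $[\,p\mid w\cdot z\,]$ at every point. All entries of the $\tau^{(h)}$ are multiples of $1/p$, so the coefficients have the required length. Multinomial expansion computes them in time $\tilde O(pR)$.

All but $p2^{-u}N\le N/G^6$ points satisfy $|\tau^{(h)}\cdot z|\le m/36$ for every $h$. At these points the gap is at most

$$2(2^{-m}+N^{-3})\le4\cdot2^{-m}\le4G^{-10}\le G^{-8}.\qquad∎$$

To pass from inequalities to equations we use a known decomposition [VW09, HP10]. Appendix B proves the version we need.

**Lemma 4.** *Let $w\in\mathbb Z^D$ with all $|w_i|<2^L$. In time $\tilde O(1)$ we can compute a list $\mathcal E(w)$ of at most $1+LD^2$ integer vectors, with entries of $O(L+\log D)$ bits, such that*

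$$[\,w\cdot z\ge0\,]=\sum_{f\in\mathcal E(w)}[\,f\cdot z=0\,]\qquad\text{for all }z\in Z.$$

Replacing an equation by a congruence can only increase its indicator, so Lemmata 3 and 4 give an upper bound for a halfspace. The complementary halfspace gives a lower bound. Its weight vector is $w'=-w-(1,0,\dots,0)$.

The price is *false positives*: points with $p\mid f\cdot z$ but $f\cdot z\ne0$. We find a prime with few of them by counting, a device familiar from deterministic hashing [CL15].

Choose $L$ so that the entries of all query vectors $w$ and their complements $w'$ have absolute value below $2^L$. Put $S=2+2LD^2$.

**Algorithm 1.** SandwichCount, for $N$ points and $N$ halfspaces:

**Step 1.** If $G\le S$, count directly and stop.

**Step 2.** Compute the moment vector of $Z$. For every query $w$, compute $\mathcal E(w)$ and $\mathcal E(w')$.

**Step 3.** For each $f$ in these lists and each of the first $G^2$ primes $p$, count the points with $p\mid f\cdot z$. Use Lemma 3, followed by Lemma 2 with $g=G^3$.

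**Step 4.** For each $f$, select a prime $p_f$ with the smallest count. Let $\overline P_f$ be the upper polynomial that Lemma 3 gives for $[\,p_f\mid f\cdot z\,]$.

**Step 5.** For every query $w$, form

$$\overline P=\sum_{f\in\mathcal E(w)}\overline P_f,\qquad \underline P=1-\sum_{f\in\mathcal E(w')}\overline P_f.$$

**Step 6.** Apply Lemma 2 with $g=G$ to these pairs, and return the sums.

**Theorem 5.** *Let $N=\min(n,q)\ge2$ and $c\ge2$, where $c$ need not be constant. Given $n$ Boolean points of dimension at most $c\log N$ and $q$ halfspaces with integer coefficients, the number of points in every halfspace can be computed deterministically in total time*

$$\tilde O\bigl(nq\cdot N^{-1/O(c\log^2c)}\bigr).$$

**Proof.** Split the input into $O(nq/N^2)$ instances with $N$ points and $N$ halfspaces each. Pad them with dummies, whose contributions are subtracted afterwards. By Lemma 1, it suffices to show that Algorithm 1 is correct and takes time $\tilde O(N^2/G)$.

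If Step 1 applies, then $N^2\le SN^2/G$ and $S=\tilde O(1)$, so we are done. Assume from now on that $G>S\ge2$.

The $J$th prime is at most $J^2$ for $J\ge2$, so all our primes are at most $G^4$. Building the sandwiches in Step 3 takes time

$$\tilde O(N\cdot S\cdot G^2\cdot G^4R)=\tilde O(N^{1.16}),$$

which is within the bound. Step 3 then calls Lemma 2 at most $SG^2$ times, with $g=G^3$ and $\varphi=G^{-6}$. Each call takes time $\tilde O(N^2/G^3)$, for a total of $\tilde O(N^2/G)$.

Fix $f$. All values $|f\cdot z|$ are below $2^\Lambda$ for some $\Lambda=O(L+\log D)$, so a nonzero value has at most $\Lambda$ prime divisors. Summed over our $G^2$ primes, there are therefore at most $\Lambda N$ false positives. The true solutions contribute equally to all counts. Hence $p_f$ minimizes the number of false positives, and it has at most $\Lambda N/G^2$ of them.

Now fix a query $w$. We have $\overline P_f(z)\ge[\,f\cdot z=0\,]$ at every point. By Lemma 4, Step 5 therefore produces a sandwich for $[\,w\cdot z\ge0\,]$. Every point satisfies exactly one equation from the two lists, so the gap equals

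$$\sum_{f\in\mathcal E(w)\uplus\mathcal E(w')}\bigl(\overline P_f(z)-[\,f\cdot z=0\,]\bigr).$$

Discard every point that, for some $f$, is a false positive or an exception in Lemma 3. The fraction discarded is at most

$$\varphi=S(\Lambda G^{-2}+G^{-6})=\tilde O(G^{-2}).$$

At all other points the gap is at most $SG^{-8}<1/G$. By Lemma 2, Step 6 returns the exact counts in time $\tilde O(N^2/G+\varphi GN^2)=\tilde O(N^2/G)$. ∎

**Corollary 6.** *Let the points be as in Theorem 5, and let $q$ affine functions $f$ with rational coefficients be given. Then all sums $\sum_z\lfloor f(z)\rfloor$ can be computed within the same time bound.*

**Proof.** Write $f(z)=b\cdot z+\theta\cdot z$ with $b\in\mathbb Z^D$ and $\theta\in[0,1)^D$. Then

$$\sum_z\lfloor f(z)\rfloor=b\cdot\sum_zz+\sum_{t=1}^{D-1}\bigl|\{z:\theta\cdot z\ge t\}\bigr|.$$

Clear denominators and apply Theorem 5 once for each $t$. ∎

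## 4 Fast Apportionment by Batched Ranks

For a stationary sequence and $x\ge0$, we have

$$r(x)=n+\sum_{i=1}^n\lfloor v_ix-\beta\rfloor. \tag{5}$$

The expression $v_ix-\beta$ is affine in the binary digits of $v_i$, so Corollary 6 applies directly.

Other sequences put a nonlinear function inside the floor. On a narrow range of votes, however, a polynomial of constant degree approximates this function well enough to have the same floors. Such a polynomial is affine in the binary digits of $v_i,v_i^2,v_i^3,\dots$ This leads to the following lemma, proved in Appendix B.

**Lemma 7.** *Fix a $1$-rational sequence and constants $c,\gamma>0$. There is $\varepsilon>0$ with the following property. Given $n$ votes of size at most $n^c$, and $q\ge n^\gamma$ rationals $x\ge0$ with numerators and denominators at most $n^c$, all ranks $r(x)$ can be computed deterministically in time $O(qn^{1-\varepsilon})$.*

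We get from ranks to proportionality constants by running all binary searches in lockstep.

**Algorithm 2.** BatchApportion, for votes $v_1,\dots,v_n$ and house sizes $k_1,\dots,k_q$:

**Step 1.** For a $\lambda$-rational sequence, replace $d_j$ by $d_j^\lambda$ and $v_i$ by $v_i^\lambda$.

**Step 2.** Compute an upper bound $Q$ on the denominators of all $a_{i,j}$ with $j<\max(k_1,\dots,k_q)$. Put $\sigma=1/(2Q^2)$.

**Step 3.** For each house size $k$, use binary search in $[0,d_{k-1}+1]$ to find the least multiple $x_k$ of $\sigma$ with $r(x_k)\ge k$. In each round, evaluate the $q$ ranks as one batch. Finished searches repeat their last query.

**Step 4.** For each $k$, return the fraction with denominator at most $Q$ in $(x_k-\sigma,x_k]$.

**Theorem 8.** *Algorithm 2 solves the batch problem exactly and deterministically within the following bounds.*

*(a) Let $N=\min(n,q)\ge2$, and let the votes be integers of size at most $N^c$, where $c\ge2$. Each query may specify any house size and any stationary method. The total time is $\tilde O\bigl(nq\cdot N^{-1/O(c\log^2c)}\bigr)$.*

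*(b) Fix a $\lambda$-rational sequence and constants $c,\gamma>0$. There is $\varepsilon>0$ such that the total time is $O(qn^{1-\varepsilon})$ whenever $q\ge n^\gamma$ and all votes and house sizes are integers of size at most $n^c$.*

**Proof.** Step 1 raises all quotients to the power $\lambda$, which preserves their order. We argue about the transformed instance.

Each party has $k$ quotients that are at most $d_{k-1}/v_i$. Thus $a^*(k)\le d_{k-1}/v_i\le d_{k-1}$ for every $i$, and $a^*(k)=a_{i,j}$ for some $i$ and some $j<k$. In particular, its denominator is at most $Q$.

By (1), $a^*(k)$ lies in $(x_k-\sigma,x_k]$. Distinct fractions with denominators at most $Q$ differ by at least $2\sigma$, so it is the only such fraction in this interval. Since $|x_k-a^*(k)|<1/(2Q^2)$, it is a convergent of the continued fraction of $x_k$. Step 4 therefore finds it in time $\tilde O(1)$.

In case (a), take $Q$ to be the largest vote times the largest denominator of a parameter $\beta$. Step 3 has $\tilde O(1)$ rounds. Each is handled by (5) and Corollary 6, in dimension at most $2c\log N$.

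In case (b), the transformed sequence is $1$-rational. Its $j$th term has numerator and denominator at most $(j+2)^{O(1)}$. Hence $Q$, the transformed votes, and the numerators and denominators of all arguments in Step 3 are $n^{O(1)}$. There are $O(\log n)$ rounds, each handled by Lemma 7. Decreasing $\varepsilon$ absorbs the logarithmic factors. ∎

## 5 Comparison with Known Algorithms

Consider $n$ house sizes of size at most $K$, one of the methods of Appendix A, and polynomially bounded integer votes. Table 1 omits polylogarithmic factors.

| Approach | Total time |
|---|---|
| Award all $K$ seats with a priority queue | $n+K$ |
| Sort the votes, then select in a sorted matrix [FJ84] | $n\min(n,\sqrt K)$ |
| One linear-time computation per house size [CE14, RW15] | $n^2$ |
| Algorithm 2, for polynomially bounded $K$ | $n^{2-\varepsilon}$ |

*Table 1: Running times for a batch of $n$ house sizes.*

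For $K\ge n^2$, only the last bound is truly subquadratic. Cembrano et al. [CCS+24] study a complementary batch problem, with one house size and all stationary methods.

For halfspace counting, geometric methods take time $O(N^{2-2/(D+1)})$ in constant dimension $D$ [CZ22]. This saving disappears in logarithmic dimension. Theorem 5 attains, for arbitrary weights and exact counts, the exponent of the deterministic Hamming nearest-neighbor algorithm in [ACW16]. For nearest neighbors alone, that paper also obtains a better dependence on $c$ with randomization. Srinivasan's probabilistic polynomials [Sri13] allow arbitrary weights, but they lose polylogarithmic factors in the degree, so their direct use does not give a constant saving in the exponent.

By binary expansion, Theorem 5 covers all integer points of total length $O(\log N)$ bits, however these bits are divided among the coordinates. We know of no earlier truly subquadratic algorithm in this generality, nor of one for batch apportionment with numbers of arbitrary polynomial size. Our proofs do not use the recent algorithms for 3SUM and APSP [AV26] or for hypercliques [ALP+26, Fis26].

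Our saving tends to zero as the numbers grow. The next reduction shows what it would take to avoid this. In *Orthogonal Vectors*, one is given two lists of $n$ vectors in $\{0,1\}^D$ and asks whether some vector of the first list is orthogonal to some vector of the second.

**Proposition 9.** *Orthogonal Vectors reduces to $O(\log n+D\log D)$ batch problems for the D'Hondt method. Each has $n$ parties and $n$ house sizes, and all numbers are at most $n2^{O(D\log D)}$. Thus an $\tilde O(n^{2-\varepsilon})$ algorithm for such batches, with one $\varepsilon>0$ for integers of every size, would solve Orthogonal Vectors in time $\tilde O(n^{2-\varepsilon})$.*

**Proof.** Let $p_1,\dots,p_D$ be the first $D$ primes. For a vector $y$ of the first list, create a party with $\prod_{\ell:y_\ell=0}p_\ell$ votes. For a vector $z$ of the second list, put $b_z=\prod_{\ell:z_\ell=1}p_\ell$. Then $y$ and $z$ are orthogonal exactly when $b_z$ divides the vote count of $y$.

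For $d_j=j+1$, the number $b_z$ divides some vote count exactly when $1/b_z\in\mathcal A$. Since $r(1)=V:=\sum_iv_i$, this holds exactly when $a^*(k)=1/b_z$ for some $k\le V$. The function $a^*$ is nondecreasing. Simultaneous binary searches over $k$ therefore decide the question for all $z$ with $O(\log V)$ batches, and $V\le n2^{O(D\log D)}$. ∎

The moderate-dimension Orthogonal Vectors conjecture asserts that no such algorithm exists.

## 6 Conclusion

For polynomially bounded integer inputs, the linear cost of a divisor apportionment need not be paid again for every house size in a large batch. The sandwich behind the linear-time algorithm extends to higher moments, where it yields exact counts for arbitrary halfspaces on the cube of logarithmic dimension.

Two limitations remain. The exponent saved is tiny, and Algorithm 1 relies on fast matrix multiplication; we have not implemented it. Also, the house sizes must arrive in batches. Appendix C removes both the batches and the matrix multiplication for halfspaces with small weights, but apportionment needs large weights. Whether single house sizes can be answered in time $O(n^{1-\varepsilon})$ after near-linear preprocessing remains open.

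## A Scope of the Methods Covered

Scaling a divisor sequence does not change the method. Table 2 uses this freedom.

| Method | Sequence | Class |
|---|---|---|
| Smallest divisors | $j$ | stationary |
| Greatest divisors (D'Hondt) | $j+1$ | stationary |
| Sainte-Laguë | $j+1/2$ | stationary |
| Danish | $j+1/3$ | stationary |
| Imperiali | $j+2$ | 1-rational |
| Modified Sainte-Laguë | $7/5$ for $j=0$, then $2j+1$ | 1-rational |
| Harmonic mean | $2j(j+1)/(2j+1)$ | 1-rational |
| Equal proportions | $\sqrt{j(j+1)}$ | 2-rational |

*Table 2: The methods listed in [CE14, RW15].*

Stationary sequences are also $1$-rational. Power-mean sequences of nonzero integer order $p$ are $|p|$-rational. We do not need almost linear growth, but transcendental sequences such as the logarithmic mean are outside our scope.

## B Lemmata and Proofs

### B.1 Proof of Lemma 1

Since $\binom{2D}{D}\ge2^D>N$, we have $m\le D$. It follows that $R\ge\binom{2m}m\ge2^m$ and $u\le m^2/D\le m$. This proves the chain of inequalities.

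Let $a=\eta\log N/\log c$ for a small absolute constant $\eta>0$. For integers $1\le t\le a$, the bound $D\le2c\log N$ gives

$$\log\binom{D+t}{t}\le t\log\frac{2eD}{t}\le a\log\frac{2eD}{a}\le\eta\Bigl(2+\log\frac{4e}\eta\Bigr)\log N\le\frac{\log N}{10}.$$

Hence $m\ge a-2$. It follows that

$$u\ge\frac{a^2}{72^2D}-O(1)=\Omega\Bigl(\frac{\log N}{c\log^2c}\Bigr)-O(1),$$

which gives the bound on $G$. ∎

### B.2 Proof of Lemma 4

For $0\le\ell\le L$, put $F_\ell(z)=\sum_i\lfloor w_i/2^\ell\rfloor z_i$. Then $F_\ell=2F_{\ell+1}+B_\ell$, where the linear form $B_\ell$ has coefficients in $\{0,1\}$ and values in $[0,D]$. In particular, $F_{\ell+1}\ge0$ implies $F_\ell\ge0$. Also $F_L\le0$, since its coefficients lie in $\{-1,0\}$. Telescoping gives

$$[F_0\ge0]=[F_L=0]+\sum_{\ell<L}[F_{\ell+1}<0\le F_\ell].$$

The $\ell$th event is the disjoint union of the events "$F_{\ell+1}=-s$ and $B_\ell=b$", over all integers $s\ge1$ and $2s\le b\le D$. Since $|B_\ell-b|\le D$, each of these is equivalent to the single equation

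$$(D+1)(F_{\ell+1}+s)+(B_\ell-b)=0.$$

The constant terms are absorbed into the first coordinate. There are at most $D^2$ equations for each $\ell$. ∎

### B.3 Proof of Lemma 7

All constants in this proof may depend on $d$, $c$ and $\gamma$. We may assume that $n$ is large.

*The inverse.* Define the degree of a rational function as the degree of its numerator minus that of its denominator. Since $d$ is increasing and unbounded, $\delta$ has degree $b\ge1$ and positive leading coefficient. Choose an integer $j_0\ge1$ such that $d_j=\delta(j)$ for $j\ge j_0$, and such that $\delta$ and $\delta'$ are finite and positive on $[j_0,\infty)$. On this interval, $\delta(t)=\Theta(t^b)$ and $\delta'(t)=\Theta(t^{b-1})$.

Let $y_0=d_{j_0}$, and let $\psi:[y_0,\infty)\to[j_0,\infty)$ be the inverse of $\delta$. A party with $v$ votes and $vx\ge y_0$ contributes $\lfloor\psi(vx)\rfloor+1$ to $r(x)$.

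Define $\rho_0(t)=t$ and $\rho_{\ell+1}=\rho_\ell'/\delta'$. By the chain rule, $\psi^{(\ell)}(y)=\rho_\ell(\psi(y))$. By induction, $\rho_\ell$ has degree at most $1-\ell b$ and no pole in $[j_0,\infty)$. Thus there are constants $C_\ell$ with

$$|\psi^{(\ell)}(y)|\le C_\ell\,\psi(y)\,y^{-\ell}\qquad\text{for }y\ge y_0. \tag{6}$$

*The precision needed.* Let $y=vx\ge y_0$ for a vote count $v$ and a query $x$, and let $j=\lfloor\psi(y)\rfloor+1$. Then $j=n^{O(1)}$, and $d_j-y$ is a positive rational with denominator $n^{O(1)}$. The derivative $\delta'$ is at most $n^{O(1)}$ on $[j_0,j]$. By the mean value theorem,

$$j-\psi(y)\ge\xi:=n^{-C}$$

for an integer constant $C$. Therefore, for every real $t$,

$$|t-\psi(y)|<\xi/2\quad\Longrightarrow\quad\lfloor t+\xi/2\rfloor=\lfloor\psi(y)\rfloor. \tag{7}$$

This includes the case that $\psi(y)$ is an integer.

*Classes of parties.* Sort the votes and put $H=\lceil n^{1/4}\rceil$. Cut every interval $[2^i,2^{i+1})$ into $H$ equal half-open parts. This divides the parties into $O(H\log n)$ classes. Each class has its votes in an interval $[a,a')$ with $a'-a\le a/H$. We handle classes with fewer than $\sqrt n$ parties directly, in total time $\tilde O(n^{3/4})$ per query.

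Consider a larger class and a query $x$. If $ax<y_0$, then $vx<2y_0$ throughout the class. Only constantly many $d_j$ lie below $2y_0$. For each of them, a binary search counts the parties of the class with $vx\ge d_j$.

If $ax\ge y_0$, interpolate $v\mapsto\psi(vx)$ at $\ell$ equally spaced nodes of $[a,a']$, including the endpoints. By (6) and the remainder formula for interpolation, the error on this interval is at most

$$C_\ell\,\psi(a'x)\,x^\ell(ax)^{-\ell}(a/H)^\ell=C_\ell\,\psi(a'x)\,H^{-\ell}.$$

We have $\psi(a'x)=n^{O(1)}$, with an exponent independent of $\ell$. So a sufficiently large constant $\ell$ makes the error less than $\xi/4$.

Compute the values at the nodes by bisection, with error at most $\xi/(4\ell^\ell)$. The absolute values of the Lagrange basis polynomials sum to at most $\ell^\ell$ on $[a,a']$. In time $\tilde O(1)$ we thus obtain a rational polynomial $f_x$ of degree less than $\ell$ whose total error is less than $\xi/2$. By (7), the class contributes

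$$\sum_v\bigl(\lfloor f_x(v)+\xi/2\rfloor+1\bigr)$$

to $r(x)$, where the sum runs over its parties.

*The batch.* Represent each party by the binary digits of $v,v^2,\dots,v^{\ell-1}$. These are $O(\log n)$ bits that do not depend on $x$, and $f_x(v)+\xi/2$ is an affine function of them. Use a dummy function for every query with $ax<y_0$, so that each class receives $q$ functions.

A class of size $n'\ge\sqrt n$ has $\min(n',q)\ge n^{\min(1/2,\gamma)}$. Corollary 6 therefore applies with a constant dimension parameter. It takes time $\tilde O(n'q\,n^{-\varepsilon'})$ for a constant $\varepsilon'>0$. Summing over all classes gives time

$$\tilde O\bigl(n+qn^{3/4}+qn^{1-\varepsilon'}\bigr).$$

Since $n\le qn^{1-\gamma}$, the lemma follows. ∎

## C Single Queries with Small Weights

Chan [Cha17] obtains sublinear query time for orthogonal ranges in dimension $c\log N$. The rounding in Lemma 3 gives an analogue for halfspaces with small weights, which include Hamming balls.

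**Theorem 10.** *For all constants $c\ge2$ and $0<\gamma\le1$ there is $\varepsilon>0$ with the following property. Any $N$ Boolean points of dimension at most $c\log N$ can be preprocessed deterministically in time $O(N^{1+\gamma})$. Afterwards, the points in any halfspace with integer coefficients of absolute value at most $N^\varepsilon$ can be counted in worst-case time $O(N^{1-\varepsilon})$.*

**Proof.** Pad the points as in Section 3. This time, let $m$ be the largest even integer with $\binom{D+m}m\le N^{\gamma/2}$. The calculation in B.1 gives $m=\Theta(\log N)$. Store the moment vector of $Z$. Split the coordinates into $J=O(1)$ blocks of length at most $(\log N)/4$. For each block, bucket the points by their pattern on it, and store the bucket sizes.

Choose a constant $\eta>0$ with $(18\eta)^m\le N^{-3}$. By (3), $T(y)$ is within $2N^{-3}$ of $\cos2\pi y$ whenever $|y|\le\eta m$.

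We first approximate $\sum_z\cos(2\pi\,\theta\cdot z)$ for a given rational $\theta\in[0,1)^D$. Given a rounding $\tau$ as in (4), call a point *exceptional for a block* if that block contributes more than $\eta m/J$ to $\tau\cdot z$ in absolute value. By Hoeffding's tail bound, the expected number of such points is $O(N^{1-\varepsilon'})$ for a constant $0<\varepsilon'\le1/2$.

For each block, try all roundings against all patterns, in time $\tilde O(N^{1/2})$. Keep a rounding with the fewest exceptional points, and list these points from the buckets. Every point on none of the lists satisfies $|\tau\cdot z|\le\eta m$.

Compute $\sum_zT(\tau\cdot z)$ exactly from the moments. For each listed point, replace its term by the cosine, evaluated to within $N^{-3}$. This gives the cosine sum with error at most $2N^{-2}$, in time $\tilde O(N^{1-\varepsilon'})$.

Now let $\varepsilon=\varepsilon'/4$ and $W=\lfloor N^\varepsilon\rfloor$, and suppose that all $|w_i|\le W$. With $p=2DW+1$ we have

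$$[\,w\cdot z\ge0\,]=\sum_{t=0}^{DW}[\,p\mid w\cdot z-t\,].$$

Identity (2) holds for every modulus, so the count is a combination of at most $p^2$ cosine sums, each with coefficient $1/p$. The total error is at most $2pN^{-2}$, which is below $1/2$ for large $N$. Rounding thus gives the exact count. The time is $\tilde O(N^{1+2\varepsilon-\varepsilon'})=O(N^{1-\varepsilon})$. ∎

## D Index of Notation

| Symbol | Meaning |
|---|---|
| $n$, $v_i$ | number of parties (or points), vote counts |
| $k$, $q$ | a house size, number of queries |
| $d_j$, $\mathcal A$ | divisor sequence, multiset of the quotients $d_j/v_i$ |
| $r(x)$, $a^*(k)$ | rank function, proportionality constant |
| $Z$, $N$, $D$ | list of Boolean points, its length, its dimension |
| $L$ | bit length of an input number |
| $m$, $R$ | degree of the sandwiches, number of monomials |
| $u$, $G$ | order of the moment that guides the rounding, factor saved |
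| $\mathcal E(w)$, $S$ | equations that partition a halfspace, bound on their number per query |
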